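# CAP CONVERGENCE: A SHORT SEPARATION PROOF OF THE ORACLE GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-aware Adaptive Penalty (CAP) chooses penalty weights from an archive of evaluated candidates. The paper that introduced it proves two guarantees for continuous problems on compact sets, assuming a feasible initial point, a global exact penalty, a global maximization oracle, and asymptotic direction coverage. With one output per iteration, CAP finds a constrained optimum in finite time. With batches, its best feasible value converges to the optimum. We prove both guarantees under the same assumptions by one short argument in the style of classical cutting-plane proofs. A persistent optimality gap keeps all penalty vectors a fixed distance apart, so they are unbounded, and coverage then contradicts exactness. Finite-time discovery follows because, with single outputs, the best feasible value can take only two values. A separate two-constraint example shows that coverage cannot be omitted from either theorem.

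## 1 INTRODUCTION

Penalty methods let a search procedure that ranks candidates by a single score handle explicit constraints. CAP (Anonymous, n.d.), designed for evolutionary search guided by language models, selects the smallest penalty vector under which no archived candidate outscores the best feasible one. Its main theoretical results, Theorems 1 and 2 of that paper, concern the idealized case in which the inner search returns a global maximizer of the penalized score.

The original analysis treats the two theorems separately. For single outputs, it studies projections onto nested polyhedra, shows that their norms strictly increase, and identifies the limit of a bounded penalty sequence with the minimum-norm point of an infinite intersection. It then passes to a convergent subsequence of candidates. For batches, the polyhedra need not be nested, so it builds a second limiting constraint system and extracts two more subsequences.

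These constructions can be avoided by scoring one candidate at two different times. When the oracle returns a candidate, its score is at least the constrained optimum. At every later iteration, its score is at most the best feasible archive value. Only the penalty has changed in between, so the penalty must have moved by at least a constant multiple of the optimality gap.

This observation leads to the following contributions:

1. We prove the batch theorem under its original hypotheses, without auxiliary lemmas, projection arguments, limiting constraint systems, or limits of candidates.
2. We deduce the finite-time theorem from the batch theorem in three sentences, again under the original hypotheses.
3. We show by example that both conclusions can fail if direction coverage is dropped and all other hypotheses are kept. The convergence proofs do not depend on this example.

## 2 RELATED WORK

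The algorithm, the assumptions, and the two theorems are due to Anonymous (n.d.), whose Appendix B contains the only earlier proofs we know. We keep two elementary observations from that analysis and prove them where they are used: a feasible penalized maximizer is optimal, and a penalty strictly above an exact one has no infeasible maximizer. Both are standard in exact penalization, a subject that goes back to Eremin and to Zangwill (1967). For vector penalties, see Dolgopolik (2021, Lemma 1), who also analyzes other adaptive updates.

The separation idea comes from the cutting-plane methods of Cheney & Goldstein (1959) and Kelley (1960). If each iterate violates, by a fixed margin, a uniformly Lipschitz constraint that all later iterates satisfy, then only finitely many iterates fit in a bounded set. Mutapcic & Boyd (2009) use this reasoning for robust optimization with a worst-case oracle. Our contribution is to apply it to the penalty vectors of CAP, with the optimality gap as the margin. This margin survives improvements of the best feasible point, so one argument covers both oracle models.

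## 3 CAP: FORMULATION AND THEORY

### 3.1 Problem Formulation

Given $f:\mathcal X\to\mathbb R$ and $\mathbf v:\mathcal X\to\mathbb R^K$, the task is to maximize $f$ over $\mathcal F=\{x\in\mathcal X:\mathbf v(x)\le 0\}$. Vector inequalities are componentwise, and $f^*$ denotes the optimal value. For $\boldsymbol\lambda\in\mathbb R_+^K$, put

$$\mathbf u(x)=[\mathbf v(x)]_+,\qquad F_{\boldsymbol\lambda}(x)=f(x)-\boldsymbol\lambda^\top\mathbf u(x).$$

Thus $\mathbf u\ge0$, it vanishes exactly on $\mathcal F$, and $F_{\boldsymbol\lambda}=f$ on $\mathcal F$.

### 3.2 CAP Update

**Definition 1 (CAP).** Start from a finite archive $X_0\subset\mathcal X$ that meets $\mathcal F$. At iteration $i=0,1,\dots$, let

$$s_i=\max_{x\in X_i\cap\mathcal F}f(x),$$

and let $\boldsymbol\lambda_i$ be the vector of least Euclidean norm in $\mathbb R_+^K$ satisfying the frontier inequalities

$$F_{\boldsymbol\lambda_i}(x)\le s_i\qquad\text{for all }x\in X_i.\tag{1}$$

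The inner search then returns a nonempty finite batch $B_i\subset\mathcal X$, and $X_{i+1}=X_i\cup B_i$.

The update is well defined. Feasible points satisfy (1) for every penalty, and a large multiple of $(1,\dots,1)$ handles the finitely many infeasible ones. The admissible penalties therefore form a nonempty closed convex set, which has a unique point of least norm.

### 3.3 Theory Overview

The following hypotheses and theorems are those of Anonymous (n.d.), with the same numbering.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^n$ is compact, $f$ and $\mathbf v$ are continuous, and the finite archive $X_0$ meets $\mathcal F$. There is a global exact penalty, meaning a vector $\boldsymbol\lambda^*\in\mathbb R_+^K$ with $F_{\boldsymbol\lambda^*}(x)\le f^*$ for all $x\in\mathcal X$.*

**Definition 2 (Asymptotic direction coverage).** The sequence $\{\boldsymbol\lambda_i\}$ has asymptotic direction coverage if either it is bounded or $\limsup_{i\to\infty}\min_{1\le k\le K}(\boldsymbol\lambda_i)_k=\infty$.

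**Theorem 1 (Finite-time discovery).** *Suppose that Assumption 1 holds, that the CAP penalties have asymptotic direction coverage, and that each $B_i$ consists of a single maximizer of $F_{\boldsymbol\lambda_i}$ over $\mathcal X$. Then some archive $X_i$ contains a constrained global optimizer.*

**Theorem 2 (Batch-oracle asymptotic optimality).** *Suppose that Assumption 1 holds, that the CAP penalties have asymptotic direction coverage, and that each $B_i$ contains a maximizer of $F_{\boldsymbol\lambda_i}$ over $\mathcal X$. Then $s_i\to f^*$.*

Appendix A contains the complete proofs.

## 4 DISCUSSION AND CONCLUSION

Under Assumption 1 and direction coverage, both oracle guarantees rest on one fact: a positive optimality gap separates the penalty vectors. The minimum-norm rule plays no part in this argument, although it affects whether a particular run has coverage. Coverage is automatic for one constraint. With two constraints, oracle CAP can fail without it, even under Assumption 1 (Proposition A.1). Like the original theorems, these results concern the idealized method and give no guarantee for its finite-budget implementation, CAP-Evolve.

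## AI USE STATEMENT

An AI system produced the text and proofs of this paper. The proofs have not been checked by a proof assistant.

## A COMPLETE THEORY AND PROOFS

### A.1 Setup and Common Properties

By compactness and continuity, $f^*$ is attained and $\|\mathbf u\|_2\le M$ on $\mathcal X$ for some $M>0$. Let $y_i\in B_i$ maximize $F_{\boldsymbol\lambda_i}$ over $\mathcal X$. For all $i<j$,

$$F_{\boldsymbol\lambda_i}(y_i)\ge f^*\qquad\text{and}\qquad F_{\boldsymbol\lambda_j}(y_i)\le s_j.\tag{A.1}$$

The first inequality holds because a constrained optimizer scores $f^*$ under every penalty. The second is (1), since $y_i\in X_j$.

### A.2 Batch-Oracle Asymptotic Optimality

*Proof of Theorem 2.* The sequence $\{s_j\}$ is nondecreasing and at most $f^*$. If it does not converge to $f^*$, there is a $\delta>0$ with $f^*-s_j\ge\delta$ for all $j$. Subtracting the inequalities in (A.1) gives

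$$\delta\le(\boldsymbol\lambda_j-\boldsymbol\lambda_i)^\top\mathbf u(y_i)\le M\|\boldsymbol\lambda_j-\boldsymbol\lambda_i\|_2\qquad\text{for all }i<j.\tag{A.2}$$

A bounded subset of $\mathbb R^K$ cannot contain infinitely many points at mutual distance at least $\delta/M$, so $\{\boldsymbol\lambda_i\}$ is unbounded. By coverage, some $\boldsymbol\lambda_i$ strictly exceeds $\boldsymbol\lambda^*$ in every component. The vector $\mathbf u(y_i)$ is nonnegative, and it is nonzero by (A.2). Hence

$$f^*\le F_{\boldsymbol\lambda_i}(y_i)<F_{\boldsymbol\lambda^*}(y_i)\le f^*,$$

a contradiction. □

### A.3 Single-Output Oracle

*Proof of Theorem 1.* The only points added to the archive are the $y_i$, and by (A.1) any feasible $y_i$ has $f(y_i)=f^*$. Thus $s_j\in\{s_0,f^*\}$ for every $j$. Since $s_j\to f^*$ by Theorem 2, some $s_j$ equals $f^*$, so $X_j$ contains a constrained global optimizer. □

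### A.4 Remarks on the Two Results

The proofs use the CAP update only through (1). Both theorems therefore hold, with their other hypotheses unchanged, for any rule that selects nonnegative penalties satisfying the frontier inequalities. Compactness and continuity serve only to bound $\mathbf u$ and to ensure that the maxima exist.

Direction coverage is used once. The next example shows that it cannot be deleted.

**Proposition A.1 (Failure without coverage).** *There is an instance with $n=1$ and $K=2$ that satisfies Assumption 1, but on which single-output oracle CAP has $s_i=f^*-1$ for every $i$.*

*Proof.* Let $\varepsilon_0=1/4$ and $\varepsilon_{k+1}=\varepsilon_k^4$. Take

$$\mathcal X=\{-1,0\}\cup\{\varepsilon_k:k\ge0\},\qquad f(x)=x,\qquad X_0=\{-1\}.$$

Set $\mathbf v(-1)=\mathbf v(0)=\mathbf 0$ and

$$\mathbf v(\varepsilon_k)=\mathbf w_k=\begin{cases}(\varepsilon_k,\varepsilon_k^3),&k\text{ even},\\(\varepsilon_k^3,\varepsilon_k),&k\text{ odd}.\end{cases}$$

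The set $\mathcal X$ is compact, and $\mathbf v$ is continuous at its only accumulation point, $0$. Also $f^*=0$, and $(1,1)$ is a global exact penalty. So Assumption 1 holds.

We show by induction that $\varepsilon_k$ is the unique maximizer of $F_{\boldsymbol\lambda_k}$. This holds for $k=0$ because $\boldsymbol\lambda_0=\mathbf 0$. If it holds through $k$, then $s_{k+1}=-1$, and the nontrivial frontier inequalities at iteration $k+1$ are

$$\boldsymbol\lambda^\top\mathbf w_\ell\ge1+\varepsilon_\ell,\qquad 0\le\ell\le k.$$

The least-norm solution of the inequality for $\ell=k$ alone is the positive vector

$$\boldsymbol\mu=\frac{c\,\mathbf w_k}{\varepsilon_k^2},\qquad c=\frac{1+\varepsilon_k}{1+\varepsilon_k^4}\in[1,5/4],$$

whose entries are $c/\varepsilon_k$ and $c\,\varepsilon_k$ in some order. For $\ell<k$, we have $\boldsymbol\mu^\top\mathbf w_\ell\ge\varepsilon_\ell^3/\varepsilon_k\ge1/\varepsilon_\ell\ge4$. So $\boldsymbol\mu$ satisfies the other inequalities too, and $\boldsymbol\lambda_{k+1}=\boldsymbol\mu$.

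The larger entries of $\mathbf w_k$ and $\mathbf w_{k+1}$ lie in different coordinates, which gives

$$\boldsymbol\mu^\top\mathbf w_{k+1}=c\,(\varepsilon_k^7+\varepsilon_k)\,\varepsilon_{k+1}<\varepsilon_{k+1}/2.$$

Hence $F_{\boldsymbol\mu}(\varepsilon_{k+1})>\varepsilon_{k+1}/2>\varepsilon_{k+2}$. Archived points score at most $-1$, and every other point $x\ne\varepsilon_{k+1}$ scores at most $f(x)\le\varepsilon_{k+2}$. This completes the induction. Every oracle output is therefore infeasible, and $s_i=-1$ for all $i$. □
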